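# Range-Limited Sensing of Noiseless Linear Systems at Zero Expansion Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalues on the unit circle add nothing to the expansion rate of a linear plant, so directed-information bounds ask nothing of the sensor on their account. We show that they impose a different limit when the sensor's signal fades with distance. The governing quantity is the reverse divergence $\ell(s)=D(Q\|P_s)$ between the background law $Q$ and the observation law $P_s$ at output $s$. We consider controllable and observable noiseless plants, and allow randomized controllers. If $\ell$ is not almost everywhere zero and is bounded by a multiple of $(1+\|s\|)^{-\gamma}$ with $\gamma>1$, the plants fall into three types. The state can be driven to zero in mean square from every bounded initial set, from small sets but not from large ones, or from no initial density. For a scalar output and a single drift mode, as in the double integrator, we find the exact threshold for every sensor that fades in total variation. If the initial density is supported and bounded below on a convex body, mean-square convergence is possible if and only if $\int\ell(s)\,ds>2L$, where $L$ is the length of the interval of possible drift velocities.

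**Index Terms.** Information theory, sensing, feedback control, marginal stability, search theory.

## I. Introduction

Data-rate theorems measure the difficulty of stabilizing a linear plant by its expansion rate $R_{\exp}=\sum_{|\lambda_i|\ge1}\log|\lambda_i|$ [1], [2]. Li, Liu, Xiong, Xu and Liu [3] carried this principle over to noiseless plants observed through a fixed nonlinear sensor. They show that the directed information rate must be at least $R_{\exp}$. They also give a sufficient condition whose hypotheses include uniform curvature of the log-likelihood over the whole state space. The sequel [4] replaces curvature by a non-Gaussianity rate and keeps a regularity hypothesis on the posterior covariance.

The unstable modes of [3] include those on the unit circle, with Jordan blocks allowed. These are the usual models of moving bodies, and they contribute zero to $R_{\exp}$. A radar or a camera, however, returns only background noise once the body is out of range. The controller must then find the body while the region that may contain it keeps growing. This raises the question studied here: *what must a sensor of limited range supply when the expansion rate is zero?*

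The closest results that we know concern error-free sensors or detection alone. Yuceel, Liberzon and Mitra [5] localize unstable plants from coarse binary measurements by steering them back into the sensing region. Kupavskii and Pach [6, Theorem 3] prove that intervals of fixed length, placed at times $t_i$, can meet the graph of every polynomial of degree at most $k$ if and only if $\sum t_i^{-k}=\infty$. This is a noise-free precursor of the boundary between our Types II and III. Search theory [7]–[9] optimizes the probability or the time of detection, and we borrow from it the ideas of a sweep width and of confirming alarms in a second stage.

We give conditions that involve only the plant, the sensor and the prior. For nontrivial sensors whose divergence is bounded by a multiple of $(1+\|s\|)^{-\gamma}$ with $\gamma>1$, Theorems 2 and 5 classify controllable and observable plants as follows.

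| Type | Free motion | Examples | Mean-square convergence to zero |
|---|---|---|---|
| I | bounded | integrator, oscillator | possible from every bounded set |
| II | linear growth in one output direction | double integrator on a line | possible from small sets, impossible from large balls |
| III | all other cases | planar double integrator, triple integrator, any plant with $R_{\exp}>0$ | impossible for every initial density |

Our main result, Corollary 1, locates the transition within Type II exactly when the output is scalar and there is a single drift mode. It needs no continuity or log-concavity of the sensor.

## II. System Model

### A. Dynamics and Sensing

The plant and the memoryless sensor are
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t\sim P_{Cx_t},\qquad t\ge0. \tag{1}$$
Here $x_t\in\mathbb R^n$, the matrix $C\in\mathbb R^{d\times n}$ has rank $d$, and $(P_s)_{s\in\mathbb R^d}$ is a Markov kernel into a standard Borel space $\mathcal Y$. The choice $C=I$ gives the observation model of [3]. Throughout, $(A,B)$ is controllable, $(A,C)$ is observable, and $A$ has spectral radius at least one. The law $\mu$ of $x_0$ has a density.

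The input $u_t$ and the estimate $\hat x_t$ may depend on $y^t=(y_0,\dots,y_t)$ and on an independent random seed. Thus
$$x_t=A^tx_0+f_t, \tag{2}$$
where the forced response $f_t$ is known to the controller.

Fix a background law $Q$ on $\mathcal Y$ and put $\ell(s)=D(Q\|P_s)$. When $d=1$, define the *information sweep width*
$$W=\int_{\mathbb R}D(Q\|P_s)\,ds\in[0,\infty]. \tag{3}$$
Logarithms are natural. The letters $c,c'$ denote positive constants, independent of time, that may change from line to line.

### B. Canonical Decomposition

Let $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$ be the singular values of $CA^t$. Observability gives $\|A^tx\|\le c\max_{0\le j<n}\|CA^tA^jx\|$, so $\sigma_1(t)\asymp\|A^t\|$.

By the Jordan form, either $\|A^t\|\ge ct^2$ or $\|A^t\|=O(t)$. In the second case, write $A=U(I+N)$ on the spectral subspace of the unit circle, where $U$ is semisimple, $UN=NU$ and $N^2=0$. Set $U=I$ and $N=0$ on the stable subspace. The powers of $U$ and $U^{-1}$ are bounded, and
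$$A^t=tNU^t+O(1),\qquad NA^t=NU^t. \tag{4}$$

The plant is of **Type I** if $\|A^t\|$ is bounded. It is of **Type II** if $\|A^t\|=O(t)$ and $\operatorname{rank}CN=1$. Otherwise it is of **Type III**. By (4), Type II has $\sigma_1(t)\asymp t$ and all other singular values bounded. Type III has $\sigma_1(t)\ge ct^2$ or $\sigma_2(t)\ge ct$ for all large $t$.

A Type II plant has a **single drift mode** if $\operatorname{rank}N=1$. Equivalently, exactly one of its Jordan blocks on the unit circle is nontrivial. Further oscillatory and stable modes are allowed. In this case $UN=\lambda N$ with $\lambda=\pm1$. If also $d=1$, the row vector $v=CN$ satisfies
$$CA^t=t\lambda^tv+O(1). \tag{5}$$
We call $vx_0$ the drift velocity. For a compact set $K$ we write $L=\max_{z\in K}vz-\min_{z\in K}vz$.

### C. Definitions of Stabilizability and Observability

Let $\eta>0$ and $e_t=\hat x_t-x_t$. The mean-square notions correspond to $\eta=2$.

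**Definition 1.** The system is *$\eta$-stabilizable* if some controller achieves $\limsup_t\mathbb E\|x_t\|^\eta<\infty$. It is *asymptotically $\eta$-stabilizable* if some controller achieves $\mathbb E\|x_t\|^\eta\to0$.

**Definition 2.** The system is *$\eta$-observable*, or *asymptotically $\eta$-observable*, if some controller and estimator achieve the corresponding property for $e_t$.

**Remark 1.** Taking $\hat x_t=0$ shows that stabilizability implies observability. Our asymptotic notions are the attractivity properties of [3]. We do not impose the additional $\epsilon$–$\delta$ property stated there.

## III. Necessary Conditions

The converse compares the true closed loop with one in which the sensor returns only background noise.

**Theorem 1 (Reverse Information Balance).** Let $X\sim\nu$, where $D(\nu\|\mu)<\infty$, and put
$$\Lambda_t=\sup_{b\in\mathbb R^d}\mathbb E\,\ell(CA^tX+b).$$
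Suppose that the component of $A^TX$ along some unit vector has density at most $1/r$, where $T$ is a fixed time. Then every controller and estimator satisfy
$$\mathbb E\|e_T\|^\eta\ge(r/6)^\eta\exp\Big(-D(\nu\|\mu)-\sum_{t=0}^T\Lambda_t\Big). \tag{6}$$

*Proof.* Let $\mathbb P$ be the true joint law of the seed, $x_0$ and $y^T$. Define $\mathbb Q$ by keeping the law of the seed and drawing $x_0\sim\nu$ and $y_0,\dots,y_T\sim Q$, all independently. Run the same strategy under both laws. Under $\mathbb Q$, the state $x_0$ is independent of $(f_0,\dots,f_T,\hat x_T)$. The chain rule and (2) therefore give
$$D(\mathbb Q\|\mathbb P)=D(\nu\|\mu)+\sum_{t=0}^T\mathbb E_{\mathbb Q}\,\ell(CA^tx_0+Cf_t)\le D(\nu\|\mu)+\sum_{t=0}^T\Lambda_t.$$
Among real variables $Y$ with density at most $1/r$, the uniform law on $[-r/2,r/2]$ minimizes $\mathbb E\log|Y|$. By the same independence,
$$\mathbb E_{\mathbb Q}\log\|e_T\|\ge\log(r/2)-1\ge\log(r/6).$$
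Now apply the Gibbs inequality $\log\mathbb E_{\mathbb P}\exp(G)\ge\mathbb E_{\mathbb Q}G-D(\mathbb Q\|\mathbb P)$ with $G=\eta\log\|e_T\|$. ∎

**Theorem 2 (Necessity for Types II and III).** Suppose that
$$\ell(s)\le c(1+\|s\|)^{-\gamma}\quad\text{for all }s\text{ and some }\gamma>1, \tag{7}$$
or that $d=1$ and $W<\infty$. The following bounds hold for every controller and estimator and all $T\ge1$.

1. For Type III and any initial density, $\mathbb E\|e_T\|^\eta\ge c\,\sigma_1(T)^\eta$.
2. For Type II, if the initial density has a positive lower bound on a ball of radius $R$, then $\mathbb E\|e_T\|^\eta\ge c\,T^{\eta-c_1/R}$. The constant $c_1$ depends only on the plant and the sensor.

In particular, under a nondegenerate Gaussian prior no plant of Type II or III is $\eta$-observable for any $\eta>0$.

*Proof.* For part 1, let $\nu$ be $\mu$ conditioned on a bounded set of positive probability on which its density is bounded. All orthogonal projections of $X$ have uniformly bounded densities. By the singular value decomposition, we may take $r=c\sigma_1(T)$ in (6). Likewise, $CA^tX$ has a one-dimensional projection with density at most $c/\sigma_1(t)$. Either hypothesis on $\ell$ then gives
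$$\Lambda_t\le c/\sigma_1(t). \tag{8}$$
This is summable if $\sigma_1(t)\ge ct^2$.

Otherwise $d\ge2$ and $\sigma_2(t)\ge ct$ for large $t$. Then $CA^tX$ has a two-dimensional projection with density at most $c/t^2$. We may assume $\gamma<2$ in (7). A planar vector $Y$ with density at most $h$ satisfies $\mathbb E\|Y\|^{-\gamma}\le ch^{\gamma/2}$. Hence $\Lambda_t\le ct^{-\gamma}$, which is again summable, and (6) proves part 1.

For part 2, take $\nu$ uniform on the ball. Its one-dimensional projections have density at most $c/R$, with $c$ depending only on $n$. Thus (8) becomes $\Lambda_t\le c_1/(Rt)$ for $t\ge1$, and (6) applies. ∎

**Theorem 3 (Necessity for a Single Drift Mode).** Let $d=1$ and $W<\infty$, and let the plant have a single drift mode. Suppose that the initial density has a positive lower bound on a convex body $K$. Then every controller and estimator satisfy
$$\mathbb E\|e_T\|^\eta\ge c\,T^{\eta-W/L}\qquad\text{for all large }T.$$

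*Proof.* We choose $\nu$ so that the drift velocity is uniform. Let $p,q\in K$ minimize and maximize $v$. The hyperplane $\Pi=\{z:vz=(vp+vq)/2\}$ meets the interior of $K$. By (5), there are $t_0$ and $c_0$ such that
$$\min\{\lambda^tCA^t(z-p),\ \lambda^tCA^t(q-z)\}\ge tL/2-c_0>0 \tag{9}$$
for all $t\ge t_0$ and $z\in K\cap\Pi$.

Since $CA^t\ne0$ and $p,q\notin\Pi$, neither $CA^t(z-p)$ nor $CA^t(z-q)$ vanishes identically on $\Pi$. We can therefore choose a closed $(n-1)$-dimensional ball $Z\subset K\cap\Pi$ on which none of these functions with $t<t_0$ has a zero.

Draw $z$ uniformly from $Z$, draw $o\in\{p,q\}$ by a fair coin, and draw $\tau$ uniformly from $[0,1]$, all independently. Let $\nu$ be the law of $X=o+\tau(z-o)$. Its density at $X$ is a constant times $\tau^{1-n}$, so $D(\nu\|\mu)<\infty$.

Given $z$, the law of $CA^tX$ is an equal mixture of the uniform laws on two intervals. For $t<t_0$ their lengths are bounded below. For $t\ge t_0$, (9) shows that they do not overlap and that each has length at least $tL/2-c_0$. The density of $CA^tX$ is thus bounded for $t<t_0$, and is at most $1/(tL-2c_0)$ afterwards. It follows that
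$$\sum_{t=0}^T\Lambda_t\le\frac WL\log T+O(1).$$
Apply (6) with $r=(TL-2c_0)/\|C\|$. ∎

**Remark 2.** Directed information does not detect these obstructions. Consider a sensor that reports $s$ exactly with probability $1/2$ when $|s|\le1$, and otherwise returns a blank. Its first observation already carries infinite information if $\mathbb P(|Cx_0|\le1)>0$. Yet $W=2\log2$, so it cannot stabilize a triple integrator, for which $R_{\exp}=0$. This sensor lies outside the regularity assumptions of [3].

**Remark 3.** The change of measure in Theorem 1 is familiar from sphere-packing bounds. Divergences in this reversed order define the lautum information [10] and the umlaut information, which governs zero-rate list decoding with large lists [11]. The principle that moment stability depends on reliability as well as rate is due to Sahai and Mitter [12].

## IV. Sufficient Conditions

We now show that the constant in Theorem 3 is attained. The controller has to spend almost all of its search time on new velocities, despite false alarms, and it must bring the state to zero even if the sensor is blind at the origin.

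### A. Assumptions

**Assumption 1.** As $\|s\|\to\infty$, $P_s\to Q$ in total variation. Moreover, $P_s\ne Q$ on a set of positive Lebesgue measure.

By Pinsker's inequality, (7) implies the first half of this assumption.

**Assumption 2.** The initial state lies in a known compact convex set $K$.

### B. Theorems

In this subsection and in the Appendix, the plant is of Type I or II. We fix $x_0\in K$, and all estimates are uniform in $x_0$. Write $\|z\|_t=\|A^tz\|$. For $z\in K-K$, (4) gives $\|NA^tz\|\le(\|z\|_t+c)/t$. Applying (4) to $A^j$ then yields
$$\|z\|_{t+j}\le c\|z\|_t+cj/t,\qquad0\le j\le t. \tag{10}$$

By controllability, $f$ can be moved between any two values in $n$ steps, with intermediate norms at most a constant times the larger endpoint norm. The same is true of $f_t+A^tz$, which obeys the same recursion. We use four operations.

- **Hold.** The controller *holds* $z$ if $f_t=-A^tz$, so that $x_t=A^t(x_0-z)$. This needs no input.
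- **Slot.** The controller *looks at* $b$ at time $t$ if $Cf_t=-b$, so that $y_t\sim P_{CA^tx_0-b}$. A *slot at $\tau$* occupies the times $[\tau-n,\tau+2n)$. It makes one look at a uniformly random time in $\{\tau,\dots,\tau+n-1\}$ and then restores the previous hold.
- **Burst.** If $d=1$, let $k\le n$ be least with $CA^{k-1}B\neq0$. Then $u_t$ sets $Cf_{t+k}$ freely. Hence any $m$ prescribed looks $b_j$ can be made at consecutive times within $m+2n$ steps, starting and ending at $f=0$, with $\|f\|\le c^m\max_j|b_j|$.
- **Check.** A *check* with centre $\hat z\in K$ and radius $r$ either accepts a point of $K$ or rejects and returns to $f=0$. Started at a large time $t$ with $1\le r\le t^{1/(8n)}$, it lasts $O(r^n\log^{n+4}t)$ steps. If $\|x_0-\hat z\|_t\le r$, it accepts except with probability at most $\exp(-\frac13\log^2t)$. Lemma 2 constructs it.

An **$(a,\beta)$-search plan** consists of times $T_i\uparrow\infty$ with $T_{i+1}\le T_i^{a+o(1)}$, together with an *attempt* for every large $i$. Attempt $i$ starts at time $T_i$ from $f=0$, keeps $\|f_t\|\le t^{1+o(1)}$, and ends before $T_{i+1}$. It either succeeds by ending with an accepting check, or fails and returns to $f=0$. Its failure probability must be at most $(T_i/T_{i+1})^\beta$. By Lemma 3, such a plan gives asymptotic $\eta$-stabilizability for every $\eta<\beta/a$.

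**Theorem 4 (Sufficiency for a Single Drift Mode).** Let $d=1$, and let the plant have a single drift mode. Under Assumptions 1 and 2, if $W>\eta L$, then the system is asymptotically $\eta$-stabilizable.

*Proof.* **Constants.** Fix $w$ with $\eta L<w<W$. Lemma 1(b) gives a bounded function $\phi(s,y)$, uniformly Lipschitz in $s$ and zero for $|s|\ge R$, such that
$$\alpha_1=\int\mathbb E_Q\,\phi(s,y)\,ds,\qquad\alpha_2=\int\mathbb E_{P_s}[\exp\phi(s,y)-1]\,ds \tag{11}$$
satisfy $\alpha_1-\alpha_2>w$. Let $R_0$ bound $|CA^jz-j\lambda^jvz|$ over $j\ge0$ and $z\in K$, and put $R_1=R+R_0+1$. Choose $M$ large enough that, with $H=M+2R_1$, there is a $\kappa$ satisfying
$$\frac LM<\kappa<\frac w{\eta H}. \tag{12}$$
Set $T_i=\lceil\exp(\kappa i^2/2)\rceil$. Then $T_{i+1}=T_i^{1+o(1)}$ and $\log(T_{i+1}/T_i)=\kappa i+O(1)$. During attempt $i$ we have $\log t\asymp i^2$.

**Testing one cell.** At a time $t$ in attempt $i$, given $\theta\in vK$, consider the cell
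$$Z=\{z\in K:\ \theta\le vz\le\theta+M/t\}.$$
Since $\ker N=\ker v$, (4) bounds its diameter in $\|\cdot\|_{t'}$ by a constant $r\ge1$ for all $t'\le2t$.

Make a burst of $i$ looks. At each time $j$ of the burst, look at $b_j=\lambda^j(j\theta+\zeta_j)$, where the $\zeta_j$ are independent and uniform on $[-R_1,M+R_1]$. For large $i$ and every $z\in Z$, the look $b_j$ is uniform on an interval of length $H$ that contains $[CA^jz-R,\,CA^jz+R]$.

Take a $(1/i)$-net of $Z$ in $\|\cdot\|_t$ with $O(i^n)$ points. *Dismiss* the cell if every net point $z$ satisfies
$$\sum_j\phi(CA^jz-b_j,\,y_j)\ge i(\alpha_2+w)/H. \tag{13}$$
Otherwise run a check with radius $r$ and centre in $Z$. Given the past, the terms of (13) are independent. We need two estimates.

First suppose that $x_0\in Z$. By (10), some net point $z$ has $|CA^j(x_0-z)|=o(1)$ throughout the burst. By (11) and the Lipschitz property, each of its terms satisfies $\mathbb E\exp\phi=1+(\alpha_2+o(1))/H$. Markov's inequality gives
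$$\mathbb P(\text{dismissed})\le\exp\big(-i(w-o(1))/H\big). \tag{14}$$

Next call the cell *far* if $|vx_0-\theta|\ge M_1/t$, where $M_1$ is a large constant. Every look then misses $CA^jx_0$ by at least $M_1-R_0-H$. If the observations had law $Q$, every term of (13) would have mean $\alpha_1/H$. By Assumption 1, we can choose $M_1$ so that the true means exceed $(\alpha_2+w)/H$ by a fixed margin. Hoeffding's inequality and a union bound over the net give, for a far cell and large $i$,
$$\mathbb P(\text{not dismissed})\le\pi_i:=\exp(-ci). \tag{15}$$

**The sweep.** Attempt $i$ starts with $\theta=\min_{z\in K}vz$. After processing a cell begun at time $t$, it increases $\theta$ by $M/t$ and starts the next cell. It stops when a check accepts or when $\theta$ leaves $vK$, and it starts no cell after time $T_{i+1}/2$. A burst takes $i+2n$ steps and a check takes $i^{O(1)}$ steps, so the attempt ends before $T_{i+1}$. Also $\|f_t\|\le c^it=t^{1+o(1)}$.

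Only $O(1)$ cells are not far. Indeed, suppose that the first such cell starts at time $t$. The next $\lceil4M_1/M\rceil$ cells start before $2t$, so they advance $\theta$ by at least $2M_1/t$. All later cells are far.

Let $F_k$ count the far cells that are not dismissed among the first $k$ cells. By (15), $\exp(F_k-2\pi_ik)$ is a supermartingale. By the maximal inequality, with probability at least $1-\exp(-i^2)$,
$$F_k\le2\pi_ik+i^2\qquad\text{for all }k. \tag{16}$$
On this event, for large $i$, cell $k=0,1,\dots$ starts at a time
$$t_k\le T_i+k(i+2n)+i^{O(1)}(F_k+O(1))\le2T_i+k(i+2n+1).$$
If the attempt were stopped by its deadline, the cells already processed would have total velocity width
$$\sum_k\frac M{t_k}\ge\frac M{i+2n+1}\log\frac{T_{i+1}}{4T_i}=M\kappa-o(1)>L,$$
by (12). This is impossible. So on the event (16), the attempt reaches a cell containing $x_0$ unless it has already succeeded.

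**Failure probability.** The attempt can fail only if (16) fails, if the first cell containing $x_0$ is dismissed, or if the check of that cell rejects. By (14), the total probability is at most $\exp(-i(w-o(1))/H)$. We have thus built a $(1,\beta)$-search plan for every $\beta<w/(H\kappa)$. By (12) we may take $\beta>\eta$, and Lemma 3 completes the proof. ∎

Theorems 3 and 4 combine to give the main result.

**Corollary 1 (Exact Threshold).** Let $d=1$, let the plant have a single drift mode, and let Assumption 1 hold. Suppose that the initial density vanishes outside a convex body $K$ and has a positive lower bound on $K$. Then asymptotic $\eta$-stabilizability and asymptotic $\eta$-observability are both equivalent to
$$\int_{\mathbb R}D(Q\|P_s)\,ds>\eta L.$$
If the reverse strict inequality holds, the system is not even $\eta$-observable.

For example, let the position $s$ of a double integrator be observed as $G(s)$ plus Gaussian noise of variance $\sigma^2$, where the beam pattern $G$ tends to zero at infinity. For such a prior, mean-square convergence is possible exactly when $\int G^2>4\sigma^2L$. Only the energy of the pattern matters.

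**Theorem 5 (Sufficiency for Types I and II).** Let Assumptions 1 and 2 hold, with $d$ and $\eta$ arbitrary. A Type I system is asymptotically $\eta$-stabilizable. A Type II system is asymptotically $\eta$-stabilizable if $\operatorname{diam}K$ is below a positive constant depending only on $\eta$, the plant and the sensor.

*Proof.* For Type I, take $T_i=2^i$. Each attempt is one check whose constant radius exceeds the diameter of $K$ in every $\|\cdot\|_t$. This is a $(1,\beta)$-search plan for every $\beta$.

For Type II, let $\Delta=\operatorname{diam}K\le1$, and take $\chi,\psi,\bar\rho$ from Lemma 1(a). The numbered constants below do not depend on $K$. Set
$$T_i=2^{2^i},\qquad t_1=T_{i+1}/2,\qquad r=t_1^{1/(8n)},\qquad t_0=t_1/\sqrt r.$$
Attempt $i$ fills $[t_0,t_1]$ with slots. In the slot at $\tau$, with look time $j$, the look $b$ is uniform on a box containing $CA^jK+\operatorname{supp}\chi$. Only one singular value of $CA^j$ is unbounded. So for large $i$ the box can be given diameter $O(\tau)$ and volume exactly $V_\tau=c_2\Delta\tau$.

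Take a Euclidean $t_1^{-2}$-net of $K$ with $O(t_1^{2n})$ points. Give each net point the score $S(z)=\sum\chi(b-CA^jz)\psi(y_j)$, summed over the slots. The slots are independent, and the slot at $\tau$ contributes mean $\bar\rho(A^\tau(x_0-z))/V_\tau$. At time $t_1$, run a check of radius $r$ centred at a point of highest score.

Let $z^*$ be a net point nearest to $x_0$, so that $\|x_0-z^*\|_\tau=o(1)$ for $\tau\le t_1$. Let $z$ be any net point with $\|x_0-z\|_{t_1}>r$. By (4), $\|N(x_0-z)\|\ge cr/t_1$. Hence $\|x_0-z\|_\tau\ge c\sqrt r-c'\ge1$ for $\tau\in[t_0,t_1]$.

By (17) below, the contribution $Y_\tau$ of a slot to $S(z^*)-S(z)$ satisfies
$$\mathbb EY_\tau\ge c_3/V_\tau,\qquad|Y_\tau|\le2\|\chi\|_\infty,\qquad\mathbb EY_\tau^2\le4\|\chi\|_\infty/V_\tau.$$
For a small fixed $\alpha>0$, it follows that $\mathbb E\exp(-\alpha Y_\tau)\le\exp(-c_4/V_\tau)$. Multiplying over the slots gives $\mathbb P(S(z)\ge S(z^*))=O(t_1^{-c_5/\Delta})$. By a union bound and Lemma 2, the attempt fails with probability $O(t_1^{2n-c_5/\Delta})$. For small $\Delta$ this is a $(2,\beta)$-search plan with $\beta>2\eta$, and Lemma 3 applies. ∎

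## V. Conclusion

Plants with zero expansion rate can make very different demands on a sensor of limited range. Under Assumption 1 and the decay condition (7), the growth of the two largest singular values of $CA^t$ decides which of three outcomes occurs. For a scalar output with a single drift mode, and a prior as in Corollary 1, the moments that can be driven to zero are exactly those of order below $W/L$.

We have not determined the exact threshold for Type II plants with several drift modes or with vector outputs. In the boundary case $W=\eta L$, Theorem 3 excludes convergence but leaves boundedness undecided.

## Appendix: Technical Lemmas

**Lemma 1 (Filters).** Let Assumption 1 hold.

(a) There are a measurable $\psi:\mathcal Y\to[-1,1]$ and a bounded, compactly supported $\chi$ on $\mathbb R^d$ with $\int|\chi|=1$ that have the following property. Put $g(s)=\mathbb E_{P_s}\psi$, $\rho=g*\chi$ and $\bar\rho(x)=\frac1n\sum_{j=0}^{n-1}\rho(CA^jx)$. Then $\bar\rho$ is continuous and
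$$\sup_{\|x\|\ge\epsilon}\bar\rho(x)<\bar\rho(0)\qquad\text{for every }\epsilon>0. \tag{17}$$

(b) If $d=1$ and $w<W$, there are $R$ and a bounded measurable $\phi(s,y)$, Lipschitz in $s$ uniformly in $y$ and zero for $|s|\ge R$, for which the quantities (11) satisfy $\alpha_1-\alpha_2>w$.

*Proof.* (a) The $\sigma$-algebra of $\mathcal Y$ is countably generated. Hence there is an event $E$ such that $\psi=\mathbf 1_E-Q(E)$ gives a function $g$ that is not almost everywhere zero. We have $|g|\le1$ and $g\to0$ at infinity. Thus $g*\chi$ is continuous and vanishes at infinity for every integrable $\chi$.

Choose a continuous $\chi_0$, supported in the unit ball, such that $\rho_0=g*\chi_0$ has maximum $3$. Choose $R$ with $\rho_0(s)<1$ for $\|s\|>R$. Consider the separable Banach space of continuous functions on the closed ball of radius $2R+1$, extended by zero. On it, $\Phi(\chi)=\sup(g*\chi)$ is convex and continuous.

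Mazur's theorem [13, Ch. 1] states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Choose such a point $\chi$ with $\|\chi-\chi_0\|_1<1$. Then $\Phi(\chi)>2$, the supremum is attained, and every maximizer $s$ has $\rho_0(s)>1$ and hence $\|s\|\le R$.

For each maximizer $s$, the functional $\chi'\mapsto(g*\chi')(s)$ is a subgradient of $\Phi$ at $\chi$, so it equals the derivative. Suppose that $s$ and $s+h$ are both maximizers. Evaluating their functionals at $\chi_0(\cdot+b-s)$ gives $\rho_0(b+h)=\rho_0(b)$ whenever $\|b\|\le R$. By induction, $\rho_0(s+jh)>1$ and $\|s+jh\|\le R$ for all $j\ge0$. Hence $h=0$.

Translate and normalize $\chi$ so that the unique maximizer is $0$ and $\int|\chi|=1$. Since $\rho(0)>0$ and $\rho$ vanishes at infinity, $\sup_{\|s\|\ge\epsilon}\rho(s)<\rho(0)$ for every $\epsilon>0$. Observability now gives (17).

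(b) Choose $R$ with $\int_{-R}^R\ell>w$. This integral is the relative entropy of $ds\,Q(dy)$ with respect to $ds\,P_s(dy)$ on $(-R,R)\times\mathcal Y$, two finite measures of equal mass. By the variational formula for relative entropy, it is the supremum of $\alpha_1-\alpha_2$ over bounded measurable $\phi$ on that set. Fix such a $\phi$ with $\alpha_1-\alpha_2>w$.

Finite sums $\sum_jh_j(s)\mathbf 1_{E_j}(y)$ with $h_j\in C_c^1(-R,R)$ are dense in $L^1$ of the sum of the two measures. Approximate $\phi$ by such sums and clip them at $\pm\|\phi\|_\infty$. The clipped functions have the required regularity, and their values of $\alpha_1-\alpha_2$ converge to that of $\phi$. ∎

**Lemma 2 (Checks).** Let Assumptions 1 and 2 hold. There is a sequence $\delta_t\to0$ with the following property. For large $t$, $\hat z\in K$ and $1\le r\le t^{1/(8n)}$, there is a check that starts at time $t$ and lasts $O(r^n\log^{n+4}t)\le t^{1/4}$ steps. Except with probability at most $\exp(-\frac13\log^2t)$ it is *correct*, meaning that both of the following hold.

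1. If $\|x_0-\hat z\|_t\le r$, it accepts.
2. If it accepts $z$, then $\|x_0-z\|_{t'}\le\delta_t$ for all $t'$ from the end of the check to $t+3\sqrt t$.

If $\|f\|=O(t)$ at the start, this remains so throughout. If $r=1$ and the check starts by holding $\hat z$, then $\|f_{t'}+A^{t'}\hat z\|=O(1)$ throughout an accepting check.

*Proof.* Move to holding $\hat z$. Take a $(1/\log t)$-net, in $\|\cdot\|_t$, of $\{z\in K:\|z-\hat z\|_t\le r\}$, with at most $(3r\log t)^n$ points.

Give each net point $z$ its own $\lceil\log^4t\rceil$ slots. In each of them, at the look time $j$, look at $CA^jz+\zeta$, where $\zeta$ is drawn afresh with density $|\chi|$. Record $\operatorname{sgn}(\chi(\zeta))\,\psi(y_j)\in[-1,1]$. The records are independent, and the record of the slot at $\tau$ has mean $\bar\rho(A^\tau(x_0-z))$.

Let $\rho_t=\min\{\bar\rho(x):\|x\|\le(\log t)^{-1/2}\}$, which tends to $\bar\rho(0)$. After all the slots, accept the first net point whose average record is at least $\rho_t-1/\log t$, and move to holding it. If there is none, reject and move to $f=0$. The duration is as stated. The bounds on $f$ follow from (10) and the boundedness of $\zeta$.

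By Hoeffding's inequality, all averages are within $1/\log t$ of their means, except with probability at most
$$2(3r\log t)^n\exp(-\tfrac12\log^2t)\le\exp(-\tfrac13\log^2t).$$
Assume that they are. If $\|x_0-\hat z\|_t\le r$, then by (10) some net point has $\|x_0-z\|_\tau\le c/\log t$ in all its slots. Its mean is at least $\rho_t$, which proves part 1.

If $z$ is accepted, one of its slots has mean at least $\rho_t-2/\log t=\bar\rho(0)-o(1)$. By (17), $\|x_0-z\|_\tau=o(1)$ at that slot. Then (10) proves part 2. ∎

**Lemma 3 (From Search to Stabilization).** Under Assumptions 1 and 2, if an $(a,\beta)$-search plan exists, then the system is asymptotically $\eta$-stabilizable for every $\eta<\beta/a$.

*Proof.* Whenever a check ends at a time $t$ by accepting $z$, the controller is *tracking*. It holds $z$ for a number of steps drawn uniformly from the integers in $[\sqrt t,2\sqrt t]$, and then runs a check with centre $z$ and radius $1$. Tracking ends when such a check finishes with a rejection. At every sufficiently large $T_i$ at which it is not tracking, the controller makes attempt $i$. At all remaining times it keeps $f=0$. On every sample path, $\|x_T\|\le T^{1+o(1)}$.

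Fix a small $\epsilon>0$. Let $\mathcal G$ be the event that all checks started in $[T^\epsilon/2,T]$ are correct. By Lemma 2, $\mathbb P(\mathcal G^c)$ decays faster than every power of $T$. So $\mathcal G^c$ contributes $o(1)$ to $\mathbb E\|x_T\|^\eta$.

Suppose that $\mathcal G$ holds and that the controller is tracking at some time in $[T^\epsilon,T]$. Its latest accepting check started after $T^\epsilon/2$, so it was correct. By part 2 of Lemma 2, the next check has its centre within distance $1$ of $x_0$. By part 1, it accepts. By induction, tracking continues up to time $T$.

Hence, if $\mathcal G$ holds and the controller is not tracking at time $T$, every attempt with $[T_i,T_{i+1}]\subset[T^\epsilon,T]$ was made and failed. The failure bounds hold conditionally on the past, and their product telescopes. This case therefore has probability at most $T^{-\beta(1/a-a\epsilon)+o(1)}$. For small $\epsilon$ it contributes $o(1)$ to $\mathbb E\|x_T\|^\eta$, because $\eta<\beta/a$.

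Finally, suppose that $\mathcal G$ holds and that the controller is tracking at time $T$. By Lemma 2, $\|x_T\|=o(1)$ during a hold and $\|x_T\|=O(1)$ during a check. A check at time $T$ requires a hold to have ended in $[T-T^{1/4},T]$. Such a hold began in $[T-3\sqrt T,T]$, where only $O(1)$ holds can begin. Each of these ends in the required interval with conditional probability $O(T^{-1/4})$. This last case thus also contributes $o(1)$, and $\mathbb E\|x_T\|^\eta\to0$ uniformly in $x_0\in K$. ∎
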